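\documentclass[twocolumn]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Why LoRA Cannot Fit Every Labeling:\\
A Short Proof of the Memorization Capacity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) fine-tunes a $d\times k$ weight matrix by adding
an update of rank at most $r$. The memorization capacity theorem of
\citet{steele2026} states that, on $n>r(d+k-r)$ inputs in general position,
some label assignment is out of reach of every such update. We prove this
theorem in a few lines, for both class labels and exact outputs. The
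hypothesis forces $n>k$, so one input is a linear combination of the others,
and the classical sign argument for halfspaces reads an impossible labeling
off the coefficients. Neither the geometry of low-rank matrices nor general
position is needed. Two complements follow. First, the improved threshold
$k$ is exact for class labels at every rank $r\ge2$. Second, a $2\times2$
example shows that counting degrees of freedom, as the original proof does,
cannot by itself establish the claim about class labels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large networks can fit arbitrary labels \citep{zhang2017}, which is a
liability when some of the labels are wrong. LoRA \citep{hu2022} freezes a
pretrained matrix $W_0\in\R^{d\times k}$ and trains only a correction of
rank at most $r$, so one may hope that it has less room to memorize.
\citet{steele2026} builds an account of noise robustness on this idea. Its
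principal result, Theorem~3.3 there, says that some label assignment is
unachievable as soon as the sample size exceeds $r(d+k-r)$.

\textbf{The counting puzzle.} The number $r(d+k-r)$ is the dimension of the
variety of matrices of rank at most $r$. The original proof, in five steps,
computes this dimension, transfers it to the set of attainable outputs, and
charges one degree of freedom to each sample. But a class label imposes
inequalities, and an inequality need not lower a dimension. Why, then, is
the theorem true for class labels?

\textbf{Our contributions.} We answer this by discarding the rank
constraint.
\begin{enumerate}
\item \textbf{Short proof (Theorem~\ref{thm:capacity}).} One linear
dependence among the inputs gives the whole theorem. The proof exhibits the
labeling, removes general position, and lowers the threshold from
$r(d+k-r)$ to $k$.
\item \textbf{Exact capacity (Theorem~\ref{thm:exact}).} For class labels
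and $r\ge2$, linear dependence is the only obstruction to fitting every
assignment. We also find the exact threshold for vector targets.
\item \textbf{Reach of the dimension count (Theorem~\ref{thm:general}).}
For general locally Lipschitz models, the count is valid for exact outputs
and can give a false conclusion for class labels.
\end{enumerate}
The first item is complete in Section~\ref{sec:capacity} and uses neither of
the others.

\textbf{Key finding.} The capacity theorem follows from the input dimension
alone. The labeling that defeats LoRA also defeats full fine-tuning of the
same layer.

\section{Related Work}
\label{sec:related}

\textbf{Capacity of fine-tuning.} The only earlier argument we know that is
addressed to this theorem is Appendix~D.1 of \citet{steele2026}. Nearby
questions include the expressive power of LoRA \citep{zeng2024}, the number
of labels that an added ReLU network can change \citep{sohn2024}, the bits
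stored per adapter parameter \citep{tan2026}, and the storage capacity of
LoRA in a thermodynamic limit \citep{stepanyants2026}.

\textbf{Linear classifiers.} That homogeneous halfspaces in $\R^k$ cannot
shatter $k+1$ points is classical \citep{cover1965,dudley1978}. The standard
proof labels the points by the signs of a linear dependence
\citep[Theorem~9.2]{ssbd2014}. Closest to our argument is Lemma~1 of
\citet{liu2026}, which adapts that proof to multiclass predictors with the
same tie rule as ours. It shows in particular that inputs shattered using a
fixed pair of classes are linearly independent. The sign argument is
therefore not ours, although we give it in full. Our contribution is to
observe that the LoRA theorem reduces to it.

\textbf{Sign patterns of polynomials.} The usual rigorous route from a
parameter count to a bound on labelings is the theorem of
\citet{warren1968}. Applied to the two LoRA factors, it yields a threshold
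of order $r(d+k)$. This route depends on real algebraic geometry and loses a
constant factor.

\textbf{Low-rank scores.} A score matrix of rank two can make any number of
classes win; see \citet[Proposition~3.6]{wong2025} and
\citet[Section~2.1]{godey2026}. Theorem~\ref{thm:exact} uses this idea, in
the familiar form of placing the classes on a parabola.

\section{Theoretical Framework}
\label{sec:theory}

We fix the model, prove the capacity theorem, and then examine its
sharpness and scope.

\subsection{Problem Setup}
\label{sec:setup}

Fix $W_0\in\R^{d\times k}$, inputs $x_1,\dots,x_n\in\R^k$, and a rank
$1\le r\le\min(d,k)$. A \emph{rank-$r$ update} is a product $\Delta W=BA$
with $B\in\R^{d\times r}$ and $A\in\R^{r\times k}$, that is, any matrix of
rank at most $r$. Write $W=W_0+\Delta W$. (Rank zero leaves a single model,
for which the theorem is immediate.)

The output on $x$ is $Wx$. For $d\ge2$ the predicted class is
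$\arg\max_j(Wx)_j$, with ties going to the smallest index. For $d=1$ it is
class~1 if $Wx\ge0$ and class~2 otherwise.

\begin{remark}[Scope]
The outputs $Wx$ and the $\arg\max$ rule are those used by
\citet[Appendix~D.1, Steps~2 and~5]{steele2026}. No tie rule is specified
there. All our results remain true if ties count as errors instead.
\end{remark}

\subsection{Theorem 1: Memorization Capacity Bound}
\label{sec:capacity}

Memorization means zero training loss. We treat both kinds of label that
occur in the original paper.

\begin{definition}[Achieving an Assignment]
An update \emph{achieves} a class assignment $(y_i)$ if $W$ predicts class
$y_i$ on $x_i$ for every $i$. It achieves an output assignment $(y_i)$, with
$y_i\in\R^d$, if $Wx_i=y_i$ for every $i$.
\end{definition}

\begin{theorem}[Memorization Capacity Bound]
\label{thm:capacity}
If $n>r(d+k-r)$, then some class assignment and some output assignment are
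achieved by no rank-$r$ update.

More generally, this holds whenever the inputs are linearly dependent, and
even if updates of every rank are allowed.
\end{theorem}

\begin{proof}
Since $1\le r\le d$, we have $n>r(d+k-r)\ge k$. So the inputs are linearly
dependent, which is all we use. After renumbering,
\[
x_n=\sum_{i<n}a_ix_i .
\]
For $i<n$, give $x_i$ class~1 if $a_i\ge0$ and class~2 if $a_i<0$. Give
$x_n$ class~2.

Suppose that some matrix $W$ predicts these classes. The linear function
$s(x)=(Wx)_1-(Wx)_2$, or $s(x)=Wx$ if $d=1$, is then nonnegative on the
inputs of class~1 and negative on those of class~2. Hence
\[
0>s(x_n)=\sum_{i<n}a_i\,s(x_i)\ge0,
\]
a contradiction.

For outputs, take $y_i=0$ for $i<n$ and $y_n\ne0$. A matrix that sends
$x_1,\dots,x_{n-1}$ to zero also sends $x_n$ to zero.
\end{proof}

\textbf{Interpretation.} The first $n-1$ labels are chosen so that every
term of the expansion of $x_n$ weakly favors class~1 over class~2. The last
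label demands the opposite. The assignment depends only on the inputs, so it
works for all $W_0$ and all $r$ at once.

\begin{remark}[Large Samples and Other Losses]
Apply the construction to disjoint groups of $k+1$ inputs. This gives a
class assignment on which every $W$ makes at least $\lfloor n/(k+1)\rfloor$
errors. No loss that is positive on errors can then vanish. For softmax
cross-entropy each error costs at least $\log2$, since the assigned class
has probability at most $1/2$.
\end{remark}

\begin{remark}[Readouts and Biases]
The proof needs only that $s$ is linear in $x$. It therefore also covers
scores $CWx$ for any readout $C\in\R^{c\times d}$ with $c\ge2$ classes,
frozen or trained. To allow a bias, append a coordinate $1$ to each input.
The threshold becomes $k+1$. For $d\ge2$ this is still within the original
bound, as $r(d+k-r)=rd+r(k-r)\ge2r+(k-r)\ge k+1$.
\end{remark}

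\subsection{Theorem 2: Exact Capacity}
\label{sec:exact}

Forgetting the rank might seem wasteful. For class labels and $r\ge2$ it
loses nothing.

\begin{theorem}[Exact Capacity]
\label{thm:exact}
For every $W_0$, the following hold.
\begin{enumerate}
\item If $r\ge2$, rank-$r$ updates achieve all class assignments if and only
if the inputs are linearly independent.
\item Rank-$r$ updates achieve all output assignments if and only if the
inputs are linearly independent and $\min(n,d)\le r$.
\end{enumerate}
\end{theorem}

For the first part, $A$ sends each input to a two-dimensional code for its
label, and $B$ decodes it with a margin that overrides $W_0$. The second
part compares ranks in a linear system. Appendix~\ref{app:exact} has the
full proof.

\textbf{Implications.} Suppose the inputs are in general position, meaning
that any $k$ or fewer are linearly independent. Then the largest $n$ for
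which all class assignments are achievable is exactly $k$, at rank two as at
full rank. In this sense of capacity, the gap between LoRA and full
fine-tuning suggested in Remark~3.5 of \citet{steele2026} does not occur for
a linear classifier. For exact outputs there is a gap: the capacity is $r$
when $r<d$, against $k$ for full fine-tuning.

\subsection{Theorem 3: Reach of the Dimension Count}
\label{sec:general}

The original proof concerns the outputs $Wx$, but the surrounding paper
writes $f_W$ for a general model. We record what survives in that
generality. A scalar output is again classified by its sign.

\begin{theorem}[General Models]
\label{thm:general}
Replace $Wx$ by $f_W(x)\in\R^q$, where each map $W\mapsto f_W(x_i)$ is
locally Lipschitz.
\begin{enumerate}
\item If $n>r(d+k-r)$, the output assignments achieved by rank-$r$ updates
form a Lebesgue null set.
\item For $d=k=2$ and $r=1$, there is a scalar model, linear in $W$, for
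which rank-one updates achieve every class assignment on $4>r(d+k-r)$ inputs
in general position.
\end{enumerate}
\end{theorem}

The first part is the count of \citet{steele2026}, carried out with a
standard covering argument. The second rests on the fact that the
three-dimensional cone $z_1^2+z_2^2=z_3^2+z_4^2$ contains all sixteen sign
vectors in $\R^4$. Appendix~\ref{app:general} has the full proof.

\textbf{Comparison of the proofs.} Step~4 of the original proof infers an
unachievable class assignment from having more samples than degrees of
freedom. Part~2 shows that this inference is invalid in general, even when
the constraints are linear in $W$ and linearly independent. A proof at the
stated threshold has to use more about the model. Ours uses linearity in the
input, and then the dimension count is no longer needed.

\subsection{Limitations}

\textbf{Other results of the source.} We reprove the capacity theorem only.
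We make no claim about the rank tradeoff, temporal separation, or noise
detection results of \citet{steele2026}.

\textbf{Worst-case labels.} Like the original theorem, our results ask
whether \emph{every} assignment can be fitted. Rank may still matter for
random labels, for updates of bounded norm, and inside deep networks.

\section{Conclusion}
\label{sec:conclusion}

The LoRA capacity bound follows from the inequality $r(d+k-r)\ge k$ and the
signs of one linear dependence. This proof is explicit, requires no general
position, and gives the exact threshold for class labels at every rank
$r\ge2$.

\textbf{Future directions.} An explanation of noise robustness through rank
needs a finer quantity than this threshold. Natural candidates are the
number of achievable labelings and the update norm needed to fit a given
one.

\section*{Impact Statement}

This is a theoretical note. Its practical message is that the capacity bound
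alone is not evidence that lowering the rank protects a classifier from
mislabeled data.

\appendix

\section{Extended Proofs}
\label{app:proofs}

This appendix proves the two complements. Theorem~\ref{thm:capacity} does
not depend on it.

\subsection{Complete Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
In both parts, independence is necessary by Theorem~\ref{thm:capacity}.
Assume from now on that the inputs are linearly independent.

\textbf{Part 1: Class labels.} Let $y_1,\dots,y_n\in\{1,\dots,d\}$. By
independence, some $A\in\R^{2\times k}$ satisfies $Ax_i=(y_i,1)^\top$ for
all $i$. Choose $t>2\max_i\|W_0x_i\|_\infty$, and let $B\in\R^{d\times2}$
have $j$th row $t\,(2j,-j^2)$. Then $BA$ has rank at most $2\le r$, and
\[
(BAx_i)_j=t\bigl(y_i^2-(j-y_i)^2\bigr).
\]
Coordinate $y_i$ exceeds every other coordinate by at least $t$. Adding
$W_0x_i$ changes each such difference by less than $t$. So $y_i$ is the
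unique largest coordinate of $(W_0+BA)x_i$.

\textbf{Part 2: Exact outputs.} Let $X\in\R^{k\times n}$ and
$Y\in\R^{d\times n}$ have columns $x_i$ and $y_i$. We must solve
$\Delta W X=Z$, where $Z=Y-W_0X$ ranges over all of $\R^{d\times n}$. A
matrix $Z$ of rank $\min(n,d)$ requires $r\ge\min(n,d)$. Conversely,
$\Delta W=Z(X^\top X)^{-1}X^\top$ is always a solution, and its rank is at
most $\min(n,d)$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
\textbf{Part 1: Exact outputs.} A matrix of rank at most $r$ has $r$ columns
that span all its columns. It can therefore be written as
$B\,[\,I_r\mid C\,]\,P$, where $B\in\R^{d\times r}$,
$C\in\R^{r\times(k-r)}$, and $P$ is a permutation matrix. The pair $(B,C)$
has $p=r(d+k-r)$ entries. So the achievable assignments form a finite union
of images of locally Lipschitz maps $\R^p\to\R^{nq}$, with $p<nq$.

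Each such map is Lipschitz on every closed unit cube. Cutting the cube into
$N^p$ equal subcubes covers its image by $N^p$ balls of radius $O(1/N)$.
Their total volume is $O(N^{p-nq})$, which tends to zero. Countably many
unit cubes cover $\R^p$, so the whole image is null.

\textbf{Part 2: Class labels.} Take $W_0=0$ and $x_i=(1,i)^\top$ for
$i=1,\dots,4$. Any two of these inputs are linearly independent. For
$W=(w_{ab})$, put
\begin{align*}
g_1(W)&=w_{11}+w_{22}, & g_2(W)&=w_{12}-w_{21},\\
g_3(W)&=w_{11}-w_{22}, & g_4(W)&=w_{12}+w_{21}.
\end{align*}
Let $\ell_j(x)$ be the Lagrange polynomial in the second coordinate of $x$
with $\ell_j(x_i)=\delta_{ij}$. The model $f_W(x)=\sum_j\ell_j(x)g_j(W)$ is
linear in $W$ and has $f_W(x_i)=g_i(W)$. Given $z\in\{-1,1\}^4$, take
\[
W=\begin{pmatrix}z_1+z_3&z_2+z_4\\ z_4-z_2&z_1-z_3\end{pmatrix}.
\]
Its determinant is $z_1^2+z_2^2-z_3^2-z_4^2=0$, so it is a rank-one update
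of $W_0$. Since $f_W(x_i)=2z_i$ for each $i$, all sixteen class assignments
are achieved, although $r(d+k-r)=3$.
\end{proof}

\end{document}
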